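# On Closed Forms for the Linear Model with Two Absorbing Barriers

Claude

*Autonomous unpublished manuscript*

The absorption probability $\gamma(p)$ is studied for the two-choice linear learning model in which nonreward has no effect and both learning rates lie strictly between 0 and 1. All parameter values for which $\gamma$ is a rational function are determined. For the other values, $\gamma$ is shown to satisfy no algebraic differential equation under any one of three conditions: the learning rates are equal, the reward probabilities are equal, or the ratio of the reward probabilities avoids a countable set determined by the learning rates. In these cases there is no finite formula for $\gamma$ in terms of elementary, hypergeometric, or elliptic functions. The main tool is a convergence theorem for formal solutions of linear functional equations with any number of contracting affine substitutions.

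## 1. INTRODUCTION

A subject chooses between responses $A_1$ and $A_2$ on successive trials, and $A_i$ is rewarded with probability $\pi_i>0$. In the identity operator model of Bush and Mosteller (1955), nonreward leaves the probability $p$ of $A_1$ unchanged, while reward of $A_i$ changes it to $g_i(p)$, where

$$g_1(p)=q_1p+\theta_1,\qquad g_2(p)=q_2p,\qquad q_i=1-\theta_i .$$

We assume throughout that $0<\theta_1,\theta_2<1$. The same scheme is known as the linear reward-inaction automaton and as the two-armed bandit algorithm (Narendra and Thathachar, 1989; Lamberton, Pagès, and Tarrès, 2004).

The subject eventually settles on one response. The probability $\gamma(p)$ that this is $A_1$, given the initial value $p$, satisfies

$$\gamma(p)=w_1(p)\,\gamma(g_1(p))+w_2(p)\,\gamma(g_2(p)), \tag{1}$$

where

$$w_1(p)=\frac{\pi_1p}{\pi_1p+\pi_2(1-p)},\qquad w_2=1-w_1 .$$

Equations of this kind have been studied since Bellman, Harris, and Shapiro (1953) and Karlin (1953). Mosteller and Tatsuoka (1960) developed approximations. Norman (1968) obtained bounds, continued $\gamma$ into the complex plane, and found that it is a polynomial exactly when

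$$\Delta(y)=\pi_2(1-q_2^{\,y})-\pi_1(1-q_1^{\,y})$$

vanishes at a positive integer. He drew attention to the scarcity of formulas for $\gamma$ and for the mean number $\chi$ of response alternations. Our question is whether other formulas exist.

A function is *differentially algebraic* if it satisfies a nontrivial polynomial equation $P(z,y,y',\dots,y^{(k)})=0$, and *hypertranscendental* otherwise. The first class contains the elementary, hypergeometric, Bessel, elliptic, and theta functions. It is closed under arithmetic, differentiation, integration, composition, and inversion. Hypertranscendence therefore excludes every finite formula built in these ways. It does not exclude infinite series or the gamma function.

We show that $\gamma$ is rational if and only if $\Delta$ vanishes at one of $-1,1,2,3,\dots$. The value $-1$ gives a family of exact solutions that is not among Norman's. If $\gamma$ is not rational, it is hypertranscendental in each of the following cases:

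a. $\theta_1=\theta_2$, the standard reward-inaction scheme;

b. $\pi_1=\pi_2$, which includes the classical case of continuous reward;

c. $\pi_1/\pi_2$ lies outside an explicit countable set that depends on $\theta_1$ and $\theta_2$.

The exceptional ratios in (c) are not settled when the learning rates and the reward probabilities both differ. If $\theta_1\pi_1\ne\theta_2\pi_2$, then $\chi(p)$ is a nonzero multiple of $p-\gamma(p)$ (Norman, 1968, Theorem 2), so the same conclusions hold for $\chi$.

The model for such results is Hölder's (1887) theorem on the gamma function. Ishizaki (1998) treated first order $q$-difference equations. Adamczewski, Dreyfus, and Hardouin (2021), using the Galois theory of Hardouin and Singer (2008), treated linear shift, $q$-difference, and Mahler equations of any order. Di Vizio, Fernandes, and Mishna (2023) treated first order equations for a rational substitution. All of these concern the iterates of a single map. In (1) there are two maps, and they do not commute. We replace Galois theory by a study of the linearized differential equation.

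Section 2 collects preliminaries, and Sec. 3 gives the rational cases and a series for the high derivatives of $\gamma$. The convergence theorem is proved in Sec. 4. It is applied to (a) in Sec. 5 and to (b) in Sec. 6. Case (c) is treated in Sec. 7 by an argument about poles.

## 2. FUNDAMENTALS

Interchanging the responses replaces $\gamma(p)$ by $1-\gamma(1-p)$. We may therefore assume that $\pi_2\ge\pi_1$, and that $\theta_2\ge\theta_1$ if $\pi_1=\pi_2$.

When $\pi_2>\pi_1$, the functions $w_i$ have a simple pole at $c=\pi_2/(\pi_2-\pi_1)>1$. Let $E\subset[c,\infty)$ consist of $c$ and all points mapped to $c$ by compositions of $g_1$ and $g_2$. The following facts are from Norman (1968, Lemma 1 and Theorems 1 and 6).

**LEMMA 1.** *The function $\gamma$ is the only continuous solution of (1) on $[0,1]$ with $\gamma(0)=0$ and $\gamma(1)=1$. It extends to a meromorphic solution of (1) on $\mathbb C$. It is a polynomial if and only if $\Delta(n)=0$ for some positive integer $n$.*

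a. *If $\pi_2>\pi_1$, its poles are simple and lie in $E$, and $c$ is a pole unless $\gamma$ is a polynomial.*

b. *If $\pi_1=\pi_2$ and $\theta_1<\theta_2$, it is entire, and $0<\gamma^{(n)}(1)/n!\le C\,2^nq_1^{n(n-1)/2}$ for all $n$.*

Here and below, $C$ denotes constants that may change from line to line.

**LEMMA 2.** *If $\pi_2>\pi_1$, there is an $A$ such that*

$$|\gamma(z)|\le C(1+|z|)^A\,(1+|\operatorname{Im}z|^{-1}).$$

*The last factor can be omitted when $\operatorname{Re}z\le1$.*

*Proof.* Each $g_i$ multiplies the distance to $[0,1]$ by at most $\max q_i$. After $n=O(\log(2+|z|))$ iterations of (1), all arguments of $\gamma$ lie in a fixed neighborhood of $[0,1]$ on which $\gamma$ is bounded. There are $2^n$ terms, and each carries a product of $n$ values of the $w_i$.

A sequence of successive images of $z$ can visit a sufficiently small disk about $c$ at most once, and never does so if $\operatorname{Re}z\le1$. Outside this disk the $w_i$ are bounded. A visit contributes a factor of at most $C(\min q_i)^{-n}/|\operatorname{Im}z|$. Q.E.D.

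We next recall the standard description of linearization by differentials (Johnson, 1969). Let $K\subset F$ be fields of characteristic zero with a derivation $\partial$. The $F$-space of Kähler differentials of $F$ over $K$ carries the action

$$\partial(a\,dy)=(\partial a)\,dy+a\,d(\partial y).$$

Let $y\in F$ be differentially algebraic over $K$. Choose a relation $P(y,\dots,\partial^ky)=0$ over $K$ with $k$ minimal, and then with minimal degree in the last variable. Let $P_0,\dots,P_k\in F$ be the partial derivatives of $P$, evaluated at $(y,\dots,\partial^ky)$. Then $P_k\neq0$. The *linearized operator* of $y$ is

$$L=P_k\partial^k+\dots+P_1\partial+P_0 .$$

Applying $d$ to the relation gives $L\,dy=0$. Algebraically independent elements have linearly independent differentials, so the module $M(y)=F[\partial]\,dy$ has the basis $dy,\dots,\partial^{k-1}dy$. Finally, if $y=\sum a_jy_j+b$ with $a_j,b\in K$, then

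$$dy=\sum a_j\,dy_j,\qquad M(y)\subset\sum M(y_j). \tag{2}$$

We will also use the familiar fact that a differentially algebraic function satisfies an algebraic differential equation with constant coefficients.

## 3. RATIONAL CASES

**THEOREM 1.** *The function $\gamma$ is rational if and only if $\Delta(n)=0$ for some $n\in\{-1,1,2,3,\dots\}$. If $\Delta(-1)=0$, that is, if $\pi_1\theta_1/q_1=\pi_2\theta_2/q_2$, then*

$$\gamma(p)=\frac{\pi_1p}{\pi_1p+\pi_2(1-p)} .$$

*If $\pi_1\ne\pi_2$ and $\gamma$ is not rational, it has infinitely many poles.*

*Proof.* If $\pi_1=\pi_2$, the assertions follow from Lemma 1, since $\Delta(-1)=0$ then means $\theta_1=\theta_2$. So let $\pi_2>\pi_1$, and put $D(z)=\pi_1z+\pi_2(1-z)$.

Suppose that $\pi_i\theta_i/q_i=h$ for both $i$. Then

$$D\circ g_i=q_i(D+h),\qquad w_1/q_1+w_2/q_2=(D+h)/D .$$

Hence $1/D$ solves (1). So does $w_1$, which is an affine function of $1/D$. Since $w_1(0)=0$ and $w_1(1)=1$, we have $\gamma=w_1$.

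Conversely, suppose that $\gamma$ is not a polynomial and has a largest pole $a\ge c$. The points $z_i=g_i^{-1}(a)$ exceed $a$, and both coefficients in (1) are finite and nonzero there. If $z_i>z_j$, then $g_j(z_i)>a$, and (1) shows that $z_i$ is a pole. This is impossible, so $z_1=z_2=z$, which gives $\theta_1(1-z)=-\theta_2z$. The residue at $z$ must vanish, so $w_1(z)/q_1+w_2(z)/q_2=0$. These two equations yield $\Delta(-1)=0$. Q.E.D.

For example, $\gamma(p)=p/(2-p)$ when $\theta_1=\frac12$, $\theta_2=\frac13$, and $\pi_2=2\pi_1$.

An infinite series is available whenever $\pi_2>\pi_1$. For words $\omega$ in the letters 1 and 2, define

$$c_\emptyset=c,\quad \rho_\emptyset=1,\qquad c_{i\omega}=g_i^{-1}(c_\omega),\quad \rho_{i\omega}=\rho_\omega\,w_i(c_{i\omega})/q_i .$$

**THEOREM 2.** *Let $\pi_2>\pi_1$, and let $-\rho$ be the residue of $\gamma$ at $c$. For all sufficiently large $n$,*

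$$\frac{\gamma^{(n)}(z)}{n!}=\rho\sum_\omega\frac{\rho_\omega}{(c_\omega-z)^{n+1}} .$$

*Proof.* We have $|\rho_\omega|\le C^{|\omega|}$ and $c_\omega-1\ge(c-1)(\max q_i)^{-|\omega|}$. Thus the series converges for large $n$, and its sum is $O((|z|/|\operatorname{Im}z|)^{n+1})$.

By (1) and induction, the residue of $\gamma$ at $a\in E$ is $-\rho\sum_{c_\omega=a}\rho_\omega$. So the difference $H$ of the two sides is entire. By Lemma 2, the mean of $\log^+|H|$ on $|z|=r$ is $O(\log r)$, and hence $H$ is a polynomial. For $n>A$ both sides tend to 0 along the imaginary axis. Therefore $H=0$. Q.E.D.

## 4. A CONVERGENCE THEOREM

The expansions of $\gamma$ at infinity have coefficients that oscillate with $t=\log z$. We begin with a class of series that accommodates them.

Fix $\alpha>0$ and an open horizontal strip $\Sigma$, possibly the whole plane. Let $\mathcal P$ be the ring of holomorphic functions on $\Sigma$ with period $\alpha$. A polynomial $a(\tau,t)\in\mathcal P[\tau]$ is determined by the function $a(t,t)$, and we identify the two. Let $R$ be the ring of formal series

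$$\varphi=\sum_{\lambda\ge0}\varphi_\lambda e^{-\lambda t},\qquad \varphi_\lambda\in\mathcal P[\tau],\qquad \deg\varphi_\lambda\le C(1+\lambda),$$

in which the number of exponents below $\lambda$ grows at most polynomially. Call $\varphi$ *convergent* if on each compact subset of $\mathbb C\times\Sigma$ there is a bound

$$|\varphi_\lambda(\tau,t)|\le C^{1+\lambda}.$$

The convergent series form a subring $R_c$.

The derivation $\partial=d/dt$ acts by $(\partial\varphi)_\lambda=(\partial_\tau+\partial_t-\lambda)\varphi_\lambda$. For $0<q<1$ and $\beta\in\mathbb C$, the affine map $z\mapsto q(z+\beta)$ of $z=e^t$ induces, by Taylor expansion, the substitution

$$\sigma:\quad t\mapsto t+\log q+\log(1+\beta e^{-t}).$$

We call $\sigma$ a *contraction*. It satisfies $\sigma\partial=(1+\beta e^{-t})\,\partial\sigma$. By Cauchy's estimates, $\partial$ and $\sigma$ preserve both $R$ and $R_c$.

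Let $F$ and $K$ be the fraction fields of $R$ and $R_c$. In this section we suppose that $\varphi\in R$ is differentially algebraic over $K$ and that

$$\varphi=\sum_{j=1}^m a_j\,\sigma_j\varphi+b,\qquad a_j,b\in R_c, \tag{3}$$

where the $\sigma_j$ are contractions with ratios $q_j$. We take the minimal relation $P$ for $\varphi$ with coefficients in $R_c$.

The least exponent of a series defines a valuation $v$ on $F$, and $v(\partial a)\ge v(a)$. Let $O$ be the valuation ring and $\mathfrak m$ its maximal ideal. The residue field $\mathfrak k$ is the fraction field of $\mathcal P[\tau]$.

**LEMMA 3.** *$v(P_i)\ge v(P_k)$ for all $i$.*

*Proof.* Suppose not, and put

$$s=\max_{i<k}\frac{v(P_k)-v(P_i)}{k-i}>0,\qquad T=e^{-st}\partial .$$

Then $v(Ta)\ge v(a)+s$. The operator $e^{-kst}P_k^{-1}L$ is monic of degree $k$ in $T$ and has coefficients in $O$. Its reduction modulo $\mathfrak m$ is a polynomial $\ell\in\mathfrak k[X]$ different from $X^k$.

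The free $O$-module $M_0=\sum_{i<k}O\,T^id\varphi$ is stable under $T$. On $M_0/\mathfrak mM_0$ the map $T$ is $\mathfrak k$-linear, with minimal polynomial $\ell$.

Apply $\sigma_j$, and then $d$, to the relation for $\varphi$. This replaces $T$ by $q_j^{-s}T$, up to a factor congruent to 1 modulo $\mathfrak m$. So $d\sigma_j\varphi$ is annihilated by a monic operator in $O[T]$ with reduction

$$\ell_j(X)=q_j^{ks}\,\ell^{\sigma_j}(q_j^{-s}X), \tag{4}$$

where $\sigma_j$ acts on $\mathfrak k$ by adding $\log q_j$ to both $\tau$ and $t$. Thus $M_j=\sum_{i<k}O\,T^id\sigma_j\varphi$ is stable under $T$, and $\ell_j(T)$ vanishes on $M_j/\mathfrak mM_j$.

Let $N=M_1+\dots+M_m$, and let $Q\in O[T]$ have reduction $\ell_1\cdots\ell_m$. Then $QN\subset\mathfrak mN$. Since $N$ is finitely generated and $v(Ta)\ge v(a)+s$, there is an $\eta>0$ such that

$$Q(e^{-\mu t}N)\subset e^{-(\mu+\eta)t}N\quad\text{for all real }\mu .$$

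By (2), $M_0\subset e^{\mu t}N$ for some $\mu$. Any linear projection of $FN$ onto $FM_0$ maps $N$ into some $e^{\mu't}M_0$. It follows that $Q^nM_0\subset\mathfrak mM_0$ for large $n$. Consequently *every irreducible factor of $\ell$ divides some $\ell_j$.*

For nonzero $a\in\mathcal P[\tau]$, let $[a]$ be the geometric mean of the modulus of its leading coefficient, taken over one period of a fixed horizontal line. This is multiplicative, extends to $\mathfrak k\setminus\{0\}$, and is invariant under each $\sigma_j$. Give a monic irreducible polynomial $f\ne X$ the size $[f(0)]^{1/\deg f}$. By (4), the sizes of the factors of $\ell_j$ are those of $\ell$ multiplied by $q_j^s<1$. So a factor of $\ell$ of largest size divides no $\ell_j$, a contradiction. Q.E.D.

For ordinary power series, the conclusion of Lemma 3 implies convergence by a theorem of Malgrange (1989). We adapt this implication to our coefficients. Put $\nu=v(P_k)$, and let $e_i\in\mathcal P[\tau]$ be the coefficient of $e^{-\nu t}$ in $P_i$. Then $e_k\ne0$. Put

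$$H_\lambda=\sum_{i\le k}e_i\,(\partial^i\varphi)_\lambda .$$

Choose a horizontal line $\Gamma\subset\Sigma$ on which the leading coefficient of $e_k$ has no zero. Only countably many lines are excluded. Write $\|a\|$ for the supremum of $|a(\tau,t)|$ over $|\tau|\le B$ and $t\in\Gamma$, and let

$$Y_\lambda=\max_{i\le k}\|(\partial^i\varphi)_\lambda\| .$$

**LEMMA 4.** *For every sufficiently large $B$ there are $C_1$ and $\lambda_0$ such that $Y_\lambda\le C_1\|H_\lambda\|$ for $\lambda>\lambda_0$.*

*Proof.* For $\lambda\ge1$, the degrees of $H_\lambda$ and $(\partial^i\varphi)_\lambda$ are at most $C_0\lambda$. Take $B\ge2C_0$ so large that $e_k\ne0$ for $|\tau|\ge B-1$ and $t\in\Gamma$. By the maximum principle, a polynomial $a$ of degree at most $C_0\lambda$ satisfies

$$|a(\tau+s,t+s)|\le(1+s/B)^{C_0\lambda}\|a\|\le e^{\lambda s/2}\|a\|$$

for $|\tau|=B$, $t\in\Gamma$, and $0\le s\le1$.

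Fix such $\tau$ and $t$, and put $y(s)=e^{-\lambda s}\varphi_\lambda(\tau+s,t+s)$. Then $y^{(i)}(s)=e^{-\lambda s}(\partial^i\varphi)_\lambda(\tau+s,t+s)$, so

$$\sum_{i\le k}e_i(\tau+s,t+s)\,y^{(i)}(s)=e^{-\lambda s}H_\lambda(\tau+s,t+s).$$

The right side has modulus at most $\|H_\lambda\|$, and $|y^{(i)}(1)|\le e^{-\lambda/2}Y_\lambda$. The functions $e_i/e_k$ and $1/e_k$ are bounded on the range in question. Solving this linear equation from $s=1$ back to $s=0$ gives

$$Y_\lambda\le C\,(e^{-\lambda/2}Y_\lambda+\|H_\lambda\|),$$

with $C$ independent of $\lambda$. Q.E.D.

**THEOREM 3.** *Let $\varphi\in R$ satisfy an equation (3), with any number of contractions. If $\varphi$ satisfies an algebraic differential equation with convergent coefficients, then $\varphi$ is convergent.*

*Proof.* Take $\mu>\max(\nu,\lambda_0)$, and let $\psi$ be the part of $\varphi$ with exponents greater than $\mu$. Expand $P$ about the finite sum $\varphi-\psi$ and multiply by $e^{\nu t}$. By Lemma 3, the result has the form

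$$\sum_{\lambda>\mu}H_\lambda e^{-\lambda t}=r+\sum_{i\le k}r_i\,\partial^i\psi+e^{\nu t}J(\psi,\dots,\partial^k\psi). \tag{5}$$

Here $r,r_i\in R_c$ and $v(r_i)>0$, and $J$ is a polynomial over $R_c$ with no terms of degree less than two. Every term other than $r$ has valuation greater than $\mu$, so $v(r)>\mu$.

The coefficient of $e^{-\lambda t}$ on the right of (5) involves only exponents of $\psi$ smaller than $\lambda$. Let $\lambda_1<\lambda_2<\cdots$ be the exponents of $\psi$, and put $Z_n=\sum_{j\le n}Y_{\lambda_j}x^{\lambda_j}$. By Lemma 4 and (5), if $x>0$ is small and $Z_{n-1}\le1$, then

$$Z_n\le o(x^\mu)+o(1)\,Z_{n-1}+Cx^{-\nu}Z_{n-1}^2,$$

where the $o$ terms refer to $x\to0$ and do not depend on $n$. Since $\mu>\nu$, induction gives $Z_n\le x^\mu$ for all $n$, for one fixed small $x$. Thus $\|\varphi_\lambda\|\le x^{\mu-\lambda}$ for $\lambda>\mu$.

The radius $B$ can be arbitrarily large, and the admissible lines $\Gamma$ are dense. The maximum principle between two such lines gives the required bound on every compact set. Q.E.D.

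We say that a function of $t$ *has the expansion* $\varphi$ if the partial sums of $\varphi$ approximate it to within arbitrarily high powers of $e^{-\operatorname{Re}t}$ as $\operatorname{Re}t\to\infty$, uniformly on bounded closed substrips of $\Sigma$. Expansions are unique, because $a(t+n\alpha,t)$ is a polynomial in $n$. They are compatible with products, derivatives, and contractions. So an expansion inherits any equation (3), and any algebraic differential equation with constant coefficients, that the function satisfies.

Theorem 3 contains Hölder's theorem. The second derivative $f$ of the logarithm of the gamma function satisfies $4f(z)=f(z/2)+f((z+1)/2)$, and its Stirling series diverges.

## 5. EQUAL LEARNING RATES

In this section $\theta_1=\theta_2=\theta$, $q=1-\theta$, and $\pi_2>\pi_1$. We put $z=-e^t$, and take $\alpha=\log(1/q)$ and $\Sigma=\{|\operatorname{Im}t|<\pi\}$. Equation 1 has the form (3), and can also be written

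$$\gamma(z)-\gamma(qz)=w_1(z)\,[\gamma(qz+\theta)-\gamma(qz)]. \tag{6}$$

**LEMMA 5.** *The function $\gamma(-e^t)$ has an expansion $\sum_{n\ge0}\varphi_n(t)e^{-nt}$ with $\varphi_n\in\mathcal P$, and $\varphi_0$ is not constant.*

*Proof.* Order estimates are understood to hold as $z\to\infty$ in every sector $|\arg(-z)|\le\pi-\varepsilon$. If $\gamma=O(|z|^a)$, Cauchy's estimate shows that the right side of (6) is $O(|z|^{a-1})$. When $a>1$, summation over $z,qz,q^2z,\dots$ then gives $\gamma=O(|z|^{a-1})$. Starting from Lemma 2 with a nonintegral exponent, we reach $0<a<1$. Hence $\gamma(q^{-n}z)$ converges to a function $\varphi_0\in\mathcal P$, and $\gamma-\varphi_0=O(|z|^{a-1})$.

Formal substitution in (6) expresses $(1-q^{-n})\varphi_n$ as a linear combination, with constant coefficients, of derivatives of $\varphi_0,\dots,\varphi_{n-1}$. This defines the $\varphi_n$. The remainder after the $n$th term satisfies (6) up to $O(|z|^{-n-1})$. If this remainder is $O(|z|^{-b})$ with $b>0$, summation over $z/q,z/q^2,\dots$ shows that it is $O(|z|^{-\min(b+1,n+1)})$. The expansion follows.

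Suppose now that $\varphi_0$ is constant. Then $r=\gamma-\varphi_0$ solves (6). It is bounded on the sector $S=\{|\arg(-z)|\le3\pi/4\}$ and tends to 0 there. With $x_n=q^{-n}z$,

$$r(z)=-\sum_{n\ge0}w_1(x_n/q)\,[r(x_n+\theta)-r(x_n)].$$

Let $B(d)$ be the supremum of $|r|$ on the translate $S-d$, for $d\ge0$. If $z\in S-(d+1+h)$, the segment from $x_n$ to $x_n+\theta$ is at distance at least $q^{-n}h/\sqrt2$ from the complement of $S-d$. So Cauchy's estimate gives

$$B(d+1+h)\le C\,B(d)/h .$$

Taking $h=2C$, we see that $r$ decays exponentially along the negative axis. By the Phragmén–Lindelöf principle, a bounded holomorphic function in a sector of opening greater than $\pi$ cannot decay exponentially on the bisector unless it vanishes. So $\gamma$ is constant, which is false. Q.E.D.

**LEMMA 6.** *Let $\omega\ne0$ be real, and let $h$ be holomorphic at infinity. If $y=(-z)^{i\omega}h(z)$ satisfies (1) for large $|z|$, then $y=0$.*

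*Proof.* Solving (1) for its last term gives

$$y(x)=\frac{y(x/q)-w_1(x/q)\,y(x+\theta)}{w_2(x/q)} .$$

The maps $x\mapsto x/q$ and $x\mapsto x+\theta$ preserve the half-plane $\operatorname{Re}x>0$. Their compositions tend to infinity, uniformly on $\operatorname{Re}x\ge\varepsilon$. By iterating the formula, we extend any branch of $y$ to a meromorphic function $y_+$ on $\operatorname{Re}x>0$.

Similarly, the formula

$$y(x)=\frac{y(g_1^{-1}(x))-w_2(g_1^{-1}(x))\,y(x-\theta)}{w_1(g_1^{-1}(x))}$$

extends any branch to a meromorphic function $y_-$ on $\operatorname{Re}x<1$.

Choose the branches to agree at the upper end of the strip $0<\operatorname{Re}x<1$. Then $y_+=y_-$ throughout the strip. At the lower end, however, the two branches differ by the factor $e^{\pm2\pi\omega}\ne1$. Q.E.D.

**THEOREM 4.** *If $\theta_1=\theta_2$ and $\pi_1\ne\pi_2$, then $\gamma$ is hypertranscendental.*

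*Proof.* Otherwise $\gamma(-e^t)$ is differentially algebraic, and the series of Lemma 5 converges by Theorem 3. Some Fourier coefficient of $\varphi_0$, at a frequency $\omega\in(2\pi/\alpha)\mathbb Z\setminus\{0\}$, is nonzero. Let $h_n$ be the Fourier coefficient of $\varphi_n$ at this frequency. Then $|h_n|\le C^{1+n}$. The recursion for the $\varphi_n$ acts on each frequency separately. So $e^{i\omega t}\sum h_ne^{-nt}$ is a nonzero solution of the kind excluded by Lemma 6. Q.E.D.

## 6. EQUAL REWARD PROBABILITIES

Now let $\pi_1=\pi_2$ and $\theta_1<\theta_2$. Write $q=q_1=e^{-\alpha}$ and $q_2=q^{1+\kappa}$, where $\kappa>0$. By Lemma 1,

$$f(x)=\gamma(1+x)=\sum_{n\ge0}b_n\,q^{n(n-1)/2}x^n,\qquad 0<b_n\le C2^n .$$

Equation 1 becomes

$$f(x)=(1+x)f(qx)-xf(q_2x-\theta_2). \tag{7}$$

Comparing coefficients of $x^{n+1}$, and writing $u=q^n$, we obtain

$$(1-u^\kappa)\,b_n=(1-qu)\,b_{n+1}+u^\kappa\sum_{j\ge1}\binom{-n-1}{j}\theta_2^{\,j}q^{j(j-1)/2}u^j\,b_{n+j}. \tag{8}$$

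**LEMMA 7.** *There is a formal series $B(n,u)=\sum_\lambda\beta_\lambda(n)u^\lambda$, with exponents $\lambda=i+\kappa j$ for integers $i,j\ge0$, that has the following properties.*

a. *Each $\beta_\lambda$ is a polynomial of degree at most $\lambda$, and $\beta_0$ is a positive constant.*

b. *Equation 8 holds identically in $n$ and $u$ when each $b_{n+j}$ is replaced by $B(n+j,q^ju)$.*

c. *For every $\mu>0$, as $n\to\infty$,*

$$b_n=\sum_{\lambda<\mu}\beta_\lambda(n)q^{\lambda n}+O(n^Cq^{\mu n}).$$

*Proof.* Let $\eta=\max(q,q^\kappa)$. The binomial coefficient in (8) has modulus at most $(n+1)^j$, and $(n+1)q^n$ is bounded. Hence $b_n=O(A^n)$, with $1\le A\le2$, implies $b_{n+1}-b_n=O((\eta A)^n)$. After finitely many applications of this implication, we find that $b_n$ is bounded and has a limit $\beta_0$.

If $\beta_0=0$, summation of the differences gives

$$\sup_{m\ge n}|b_m|\le C\eta^n\sup_{m\ge n}|b_m| .$$

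Then $b_n=0$ for large $n$, which is false. So $\beta_0>0$.

For $\lambda>0$, the identity in (b) equates $\beta_\lambda(n)-q^\lambda\beta_\lambda(n+1)$ to a polynomial of degree at most $\lambda$ formed from earlier coefficients. This has a unique polynomial solution, of the same degree.

The remainder $r_n$ in (c) tends to 0 and satisfies (8) up to $O(n^Cq^{\mu n})$. Therefore

$$\sup_{m\ge n}|r_m|\le C\eta^n\sup_{m\ge n}|r_m|+O(n^Cq^{\mu n}),$$

which proves (c). Q.E.D.

**THEOREM 5.** *If $\pi_1=\pi_2$ and $\theta_1\ne\theta_2$, then $\gamma$ is hypertranscendental.*

*Proof.* Take $\Sigma=\mathbb C$, and put $G(t)=\exp((t+\alpha/2)^2/(2\alpha))$. Then $G(t)/G(t-\alpha n)=q^{n(n-1)/2}e^{nt}$, so

$$\Phi(t)=\frac{f(e^t)}{G(t)}=\sum_{n\ge0}\frac{b_n}{G(t-\alpha n)} .$$

Define elements of $\mathcal P[\tau]$, of degree at most $\lambda$, by

$$\varphi_\lambda(\tau,t)=\sum_{n\in\mathbb Z}\beta_\lambda\Big(n+\frac{\tau-t}{\alpha}\Big)\frac{e^{\lambda(t-\alpha n)}}{G(t-\alpha n)} .$$

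If we put $b_n=0$ for $n<0$, the remainder in Lemma 7c is $O((1+|n|)^Cq^{\mu n})$ for all integers $n$. Summing this against the Gaussian weights $1/|G(t-\alpha n)|$ gives $O(|t|^Ce^{-\mu\operatorname{Re}t})$. Thus $\Phi$ has the expansion $\varphi=\sum\varphi_\lambda e^{-\lambda t}$.

Division of (7) by $G$ gives $\Phi=a_1\sigma_1\Phi+a_2\sigma_2\Phi$, where the contractions correspond to $qx$ and $q_2x-\theta_2$. With $\varepsilon=\log(1-\theta_2e^{-t}/q_2)$ and $\delta=\varepsilon-(1+\kappa)\alpha$, the coefficients are

$$a_1=1+e^{-t},\qquad a_2=-e^{-\kappa t}\exp\Big(\frac{\varepsilon t}{\alpha}+\frac\delta2+\frac{\delta^2}{2\alpha}\Big).$$

Both belong to $R_c$.

Suppose that $\gamma$ is differentially algebraic. Then so is $\Phi$, and $\varphi$ converges by Theorem 3. We have

$$G(t)\,e^{-\lambda t}\varphi_\lambda(t,t)=\sum_{n\in\mathbb Z}\beta_\lambda(n)\,q^{\lambda n+n(n-1)/2}e^{nt}.$$

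Taking Fourier coefficients on the segment from $-\pi i$ to $\pi i$ yields

$$|\beta_\lambda(n)|\le C^{1+\lambda}q^{-\lambda n-n(n-1)/2},$$

with $C$ independent of $\lambda$ and of $n\in\mathbb Z$. Fix a large integer $m$. Then the series $d_n=B(n,q^{n+m})$ converge absolutely for all integers $n$, and $d_0$ is close to $\beta_0$, so $d_0>0$.

For $n\le-1$, the binomial coefficients in (8) are nonnegative, and they vanish when $n+j\ge0$. By Lemma 7b, the $d_n$ therefore satisfy (8) for $n\le-1$, with $u=q^{n+m}$. For $-m<n\le-1$ we have $u<1$, so (8) gives in turn

$$d_{-1}>0,\quad d_{-2}>0,\quad\dots,\quad d_{1-m}>0 .$$

At $n=-m$ we have $u=1$. The left side of (8) is then zero and the right side is positive, a contradiction. Q.E.D.

## 7. UNEQUAL RATES AND PROBABILITIES

We return to $\pi_2>\pi_1$, with arbitrary learning rates. A point is *periodic* if it is fixed by some nonempty composition of $g_1$ and $g_2$. It is *preperiodic* if some composition, possibly empty, maps it to a periodic point.

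In Lemmas 8 and 9 we suppose that $\gamma$ is differentially algebraic. We take $K=\mathbb C(z)$, and let $F$ be the field of meromorphic functions on $\mathbb C$. Let $L$ be the linearized operator of $\gamma$, of order $k$, where $P$ has polynomial coefficients.

For $a\in\mathbb C$, let $m(a)$ be the least $m\ge0$ such that $Lu=0$ has $k$ independent solutions that are meromorphic near $a$ with poles of order at most $m$ at $a$. Put $m(a)=\infty$ if there is no such $m$. Outside a closed discrete set, $m(a)=0$.

**LEMMA 8.** *If $m(a)\ge2$, then $a$ is preperiodic.*

*Proof.* Let $e(c)=1$, and $e(a)=0$ for $a\ne c$. We claim that

$$m(a)\le e(a)+\max_i m(g_i(a)). \tag{9}$$

Assume that the right side is finite, and extend scalars to the field $F_a$ of meromorphic germs at $a$. Solutions of $Lu=0$ in $F_a$ correspond to $F_a[\partial]$-linear maps $M(\gamma)\to F_a$, by $d\gamma\mapsto u$. There are $k$ independent solutions exactly when $M(\gamma)$ is *trivial*, that is, a direct sum of copies of $F_a$.

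The solutions of the linearized equation of $\gamma\circ g_i$ are the functions $u_i\circ g_i$, where $Lu_i=0$ near $g_i(a)$. So both modules $M(\gamma\circ g_i)$ are trivial. Their sum is a quotient of a trivial module, so it is trivial. By (2), $M(\gamma)$ is a submodule of this sum, and hence a trivial direct summand. Every solution $u$ thus extends to a map on the sum, and (2) gives

$$u=w_1\cdot(u_1\circ g_1)+w_2\cdot(u_2\circ g_2).$$

This proves (9).

Now start at $a_0=a$, and let $a_{n+1}$ be whichever of $g_1(a_n)$ and $g_2(a_n)$ has the larger value of $m$. By (9), either $c$ occurs twice in this sequence, or $m(a_n)\ge1$ for all $n$. In the second case the sequence is bounded and lies in a closed discrete set. In both cases it repeats a value. Q.E.D.

The next lemma says that an algebraic differential equation cannot hold all the poles of $\gamma$ in place. The solution with a double pole that appears in the proof is the one familiar from the Painlevé test (Ablowitz, Ramani, and Segur, 1980).

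**LEMMA 9.** *If $\gamma$ has infinitely many poles, then $m(a)\ge2$ for some pole $a$.*

*Proof.* The poles of the function $P_k$ are poles of $\gamma$, and their orders are at most some $\mu$. By Lemma 2 and Cauchy's estimates, the mean of $\log^+|P_k|$ on $|z|=r$ is $O(\log r)$. In terms of the usual logarithmic counting function of poles, Jensen's formula gives

$$N(r,1/P_k)\le\mu N(r,\gamma)+O(\log r).$$

Since $\log r=o(N(r,\gamma))$, there are infinitely many distinct poles $a_n$ of $\gamma$ at which $P_k$ has order at most $\mu$.

Let $\mathbb C^*$ be the field of sequences of complex numbers modulo a nonprincipal ultrafilter. The sequence $(a_n)$ defines an element $a\in\mathbb C^*$ that is transcendental over $\mathbb C$. The Laurent coefficients of the functions $\gamma(a_n+s)$ define a series $y\in\mathbb C^*((s))$ of order $-1$. This series satisfies

$$P(a+s,y,\dots,y^{(k)})=0 .$$

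Let $\tilde P_i$ be the partial derivatives of $P$ evaluated at these arguments. Then $\tilde P_k$ has order at most $\mu$, so it is not zero.

Choose a derivation $D$ of $\mathbb C^*$ over $\mathbb C$ with $Da=1$, and let it act on the coefficients of series. The derivation $D-d/ds$ annihilates $a+s$. Applying it to the equation for $y$ gives

$$\sum_i\tilde P_i\,u^{(i)}=0,\qquad u=Dy-y'.$$

The series $u$ has order exactly $-2$.

Put $h=\min_i(\operatorname{ord}\tilde P_i-i)$. The indicial polynomial of this linear equation is

$$\sum_i\big(\text{coefficient of }s^{h+i}\text{ in }\tilde P_i\big)\,x(x-1)\cdots(x-i+1).$$

It is nonzero, has degree at most $k$, and vanishes at the order of every nonzero Laurent solution. In particular it vanishes at $-2$. These facts involve only finitely many Laurent coefficients. So $-2$ is a root of the indicial polynomial of $L$ at some $a_n$.

If $m(a_n)\le1$, then $L$ has $k$ solutions at $a_n$ with distinct orders, all at least $-1$. The indicial polynomial would then have $k+1$ roots, which is impossible. Q.E.D.

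Theorem 1 and Lemmas 8 and 9 together give the following result.

**THEOREM 6.** *Let $\pi_2>\pi_1$, and suppose that no point of $E$ is preperiodic. Then $\gamma$ is rational or hypertranscendental.*

**COROLLARY.** *The function $\gamma$ is rational or hypertranscendental under either of the following conditions.*

a. *The ratio $\pi_1/\pi_2$ does not belong to the countable field $\mathbb Q(\theta_1,\theta_2)$.*

b. *The learning rates are rational, $\pi_1/\pi_2=a/b$ with integers $a$ and $b$, and some prime $\ell$ divides the reduced denominators of both rates but does not divide $ab(b-a)$.*

*Proof.* Both conditions are symmetric in the responses and imply $\pi_1\ne\pi_2$, so we may take $\pi_2>\pi_1$.

All preperiodic points lie in $\mathbb Q(\theta_1,\theta_2)$. Under (a), no point of $E$ does.

Under (b), the maps $g_1^{-1}$ and $g_2^{-1}$ are contractions of the $\ell$-adic integers $\mathbb Z_\ell$ into the residue classes of 1 and 0, respectively. Periodic points therefore lie in $\mathbb Z_\ell$. It follows that a preperiodic point has an infinite sequence of successive images in $\mathbb Z_\ell$. A point of $\mathbb Z_\ell$ has at most one image in $\mathbb Z_\ell$. The point $c=b/(b-a)$ lies in $\mathbb Z_\ell$ and has none, since it is congruent to neither 0 nor 1. Thus, from any point of $E$, the only such sequence leads to $c$ and stops. Q.E.D.

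For instance, (b) applies with $\ell=5$ to a .75 : .25 reward schedule with learning rates .1 and .2. Here $\Delta$ has no zero among $-1,1,2,\dots$, so $\gamma$ is hypertranscendental.

One case remains open: $\theta_1\ne\theta_2$, $\pi_1\ne\pi_2$, and some point of $E$ is preperiodic. There Theorem 1 shows only that a nonrational $\gamma$ has infinitely many poles, so that it is not algebraic and satisfies no linear differential equation with polynomial coefficients.

In experiments that vary only the probability of reward, or only the learning rate associated with reward, Theorems 4 and 5 leave no exceptions. Either the two responses are treated alike and $\gamma(p)=p$, or both $\gamma$ and $\chi$ are hypertranscendental.
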